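\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oo}{\omega}
\newcommand{\wt}{\widetilde}
\newcommand{\e}{\textup{e}}
\newcommand{\ii}{\textup{i}}
\newcommand{\bigo}{\textup{O}}
\newcommand{\red}[1]{\langle #1\rangle}
\DeclareMathOperator{\Arg}{Arg}

\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[A Short Proof of the Multiscale Error Bound]
{A Short Proof of the Multiscale Frequency Estimation Theorem for Noisy Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the main theorem of Christlieb, Lawlor and Wang
\cite{CLW16}, which bounds the error made in estimating a frequency from noisy
phases at increasing time shifts. The phases matter only modulo one. Once they
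are represented by the right real numbers, the estimator never wraps around, and
its recursion can be solved by inspection. The proof uses no lemma and carries no
error bound from one scale to the next. It keeps the hypotheses, constants and
algorithm of \cite{CLW16}, and it gives the error exactly.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

A signal of bandwidth $N$ with only $k\ll N$ active frequencies can be recovered
much faster than its full discrete Fourier transform (DFT) can be computed. Both
randomized \cite{GGI+02,HIKP12} and deterministic \cite{Iwe10,LWC13} algorithms
are known for this task. The method of \cite{LWC13} reads a frequency $\oo$ from
the phase change $\eps\oo$ modulo one that is caused by a time shift $\eps$. When
the samples are noisy, a small shift gives an inaccurate answer and a large shift
gives an ambiguous one.

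Christlieb, Lawlor and Wang \cite{CLW16} resolved this conflict by correcting the
estimate along an increasing sequence of shifts, in analogy with the
$\beta$-encoders of \cite{DDGV06}. Their main theorem
\cite[Theorem~4.2]{CLW16} says that the result is unambiguous and is as accurate
as the largest shift allows.\footnote{Numbered statements and formulas of
\cite{CLW16} and the other papers are cited from their arXiv versions.} The proof
begins with a lemma that converts distance modulo one into ordinary distance. It
then introduces residual frequencies, bounds each from the one before by means of
the lemma, and adds up the corrections. The multidimensional version in
\cite{CCW19} relies on the same proof.

Estimators of this kind also appear in quantum phase estimation
\cite{Kit95,HBB+09,KLY15}. A short analysis for times that double at each step is
given by Ni, Li and Ying \cite[Theorem~2]{NLY23}, following \cite{BG20}. They
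maintain an interval containing the unknown, list the candidate intervals at the
next scale, and compare lengths and gaps to see that only the nearest candidate
can survive. Russo et al.\ \cite[Section~III]{RKR+20} treat general integer times
through inclusions between sets of consistent angles. The closest antecedent of
our argument comes from optical phase unwrapping \cite{ZHZ+16}. There one bounds
the error in the unknown number of whole periods, and finds that two scales in
ratio $\beta$ tolerate phase errors below $\delta$ when $(1+\beta)\delta\le\frac12$;
see \cite[(8)--(11)]{YCF+19}.

In this paper we remove the whole periods before the analysis starts. The
estimator is unchanged when integers are added to its inputs, so we are free to
analyze it on the correctly unwrapped phases. On these inputs it is linear, and
its output is the last phase divided by the last shift. The conversion lemma, the
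residuals, the candidate intervals and the integer unknowns all disappear. What
remains is one triangle inequality for each of the two hypotheses on the shifts.

Neither the estimator nor the inequality $(1+\beta)\delta\le\frac12$ is new. The
principle that small phase differences are unaffected by wrapping is found in
Itoh's analysis of phase unwrapping \cite{Ito82}, and again in the no-overload
condition for modulo converters \cite{OTH+18}. Our contribution is only the way the
proof is arranged. It saves most of the argument of \cite{CLW16}. The saving is
modest in comparison with an induction built on \cite{NLY23} or \cite{YCF+19},
since such an induction is already short.

Section~\ref{sec:prelim} fixes the notation and recalls how the phases are
measured. Section~\ref{sec:multi} proves the theorem and derives the number of
shifts and the sample length that the algorithm needs. Section~\ref{sec:conc}
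concludes. The proof of the theorem uses only the first paragraph of
Section~\ref{sec:prelim}.

%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and background}

For $x\in\R$ let $\red{x}=x-\lfloor x+\frac12\rfloor$ be the reduction of $x$
modulo one to $[-\frac12,\frac12)$. This map has period one, and $\red{x}=x$
whenever $|x|<\frac12$. The distance from $x$ to the nearest integer is written
$\|x\|_\Z$.

The signals of interest are
\[
  S(t)=\sum_{\oo\in\Omega}a_\oo\e^{2\pi\ii\oo t},\qquad a_\oo\ne0,
\]
where $\Omega$ consists of $k$ integers in $[-\frac N2,\frac N2)$. Given a sample
length $p$, we call $\oo\in\Omega$ \emph{isolated} if no other member of $\Omega$
is congruent to it modulo $p$. In that case the DFT of the samples
$S(\ell/p+\eps)$, $0\le\ell<p$, takes the value $pa_\oo\e^{2\pi\ii\eps\oo}$ at the
index $h=\oo\bmod p$.

\subsection{Noise model}\label{subsec:noise}

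The main theorem is deterministic. For the application in
Subsection~\ref{subsec:algo} we add to every sample an independent, circularly
symmetric complex Gaussian variable of variance $\sigma^2>0$. The DFT coefficient
of an isolated frequency then becomes
\begin{equation}\label{eq:Y}
  Y_\eps[h]=pa_\oo\e^{2\pi\ii\eps\oo}(1+z_\eps),
\end{equation}
where $z_\eps$ is circularly symmetric Gaussian with variance
$\sigma^2/(p|a_\oo|^2)$. In particular
\begin{equation}\label{eq:tail}
  \mathbb{P}\bigl(|z_\eps|\ge r\bigr)=\exp\bigl(-p|a_\oo|^2r^2/\sigma^2\bigr),
  \qquad r\ge0.
\end{equation}
The phase measured with the shift $\eps_j$ is
\begin{equation}\label{eq:b}
  b_j=\frac1{2\pi}\Arg\frac{Y_{\eps_j}[h]}{Y_0[h]},
\end{equation}
which approximates $\eps_j\oo$ modulo one.

%%%%%%%%%%%%%%%%%%%%%%
\section{The Multiscale Algorithm Without Wrap-around}\label{sec:multi}

\subsection{The frequency estimator}

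Given shifts $\eps_0,\dots,\eps_m$ and phases $b_0,\dots,b_m$, the algorithm of
\cite{CLW16} starts from $\wt\oo_{-1}=0$ and computes
\begin{equation}\label{eq:rec}
  c_j=\red{b_j-\eps_j\wt\oo_{j-1}},\qquad
  \wt\oo_j=\wt\oo_{j-1}+\frac{c_j}{\eps_j},\qquad 0\le j\le m.
\end{equation}
This takes $\bigo(1)$ operations per shift, and requires no knowledge of the
bandwidth or the noise level.

If the brackets in \eqref{eq:rec} were erased, the previous estimate would cancel
and leave $\wt\oo_j=b_j/\eps_j$. The idea of the proof is that they can be erased.

\subsection{Analysis of the estimator}

The following is \cite[Theorem~4.2]{CLW16}, with the coefficients $c_j$ made
explicit.

\begin{theo}\label{theo:main}
Let $\oo\in[-\frac N2,\frac N2)$ and $0<\delta\le\frac14$. Suppose that the shifts
$0<\eps_0<\dots<\eps_m$ satisfy
\[
  \eps_0\le\frac{1-2\delta}{N},\qquad
  \beta_j:=\frac{\eps_j}{\eps_{j-1}}\le\frac{1-2\delta}{2\delta}
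  \quad(1\le j\le m),
\]
and that $b_0,\dots,b_m\in\R$ satisfy $\|\eps_j\oo-b_j\|_\Z<\delta$ for
$0\le j\le m$. Compute $c_0,\dots,c_m$ from $\{\eps_j\}$ and $\{b_j\}$ by
\eqref{eq:rec}. Then $\wt\oo:=\sum_{j=0}^m c_j/\eps_j=\wt\oo_m$ satisfies
\[
  |\wt\oo-\oo|<\frac{\delta}{\eps_m}
  =\frac{\delta}{\eps_0}\prod_{j=1}^m\beta_j^{-1}.
\]
\end{theo}

\begin{proof}
Adding integers to the $b_j$ changes neither the hypotheses nor the output of
\eqref{eq:rec}, so we may assume that $|b_j-\eps_j\oo|<\delta$ for all $j$. Since
$|\oo|\le N/2$ and $\eps_j\oo=\beta_j\eps_{j-1}\oo$, the triangle inequality gives
\begin{equation}\label{eq:small}
  |b_0|<\delta+\frac{\eps_0N}{2}\le\frac12,\qquad
  |b_j-\beta_jb_{j-1}|<\delta+\beta_j\delta\le\frac12\quad(1\le j\le m).
\end{equation}
Thus $\red{\cdot}$ fixes $b_0$ and each $b_j-\beta_jb_{j-1}$, and substitution
shows that the solution of \eqref{eq:rec} is
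\begin{equation}\label{eq:sol}
  c_0=b_0,\qquad c_j=b_j-\beta_jb_{j-1}\quad(j\ge1),\qquad
  \wt\oo_j=\frac{b_j}{\eps_j}\quad(j\ge0).
\end{equation}
Hence $|\wt\oo-\oo|=|b_m-\eps_m\oo|/\eps_m<\delta/\eps_m$.
\end{proof}

\begin{rem}\label{rem:exact}
In terms of the original phases, \eqref{eq:sol} gives the exact error at every
stage:
\[
  \wt\oo_j-\oo=\red{b_j-\eps_j\oo}/\eps_j.
\]
The errors in the earlier phases therefore have no effect on the estimate. The
substitution also shows that \eqref{eq:sol} holds for any real inputs with
$|b_0|<\frac12$ and $|b_j-\beta_jb_{j-1}|<\frac12$ for $1\le j\le m$, however these
bounds are obtained.
\end{rem}

\begin{rem}
The recursion \eqref{eq:rec} is the one in the pseudocode of \cite{CLW16}. The
general step of the proof there is printed with only the last correction
$\lambda_{j-1}=c_{j-1}/\eps_{j-1}$ in place of the accumulated estimate
$\wt\oo_{j-1}$. The accumulated estimate is needed. For example, take $N=8$,
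$\delta=\frac16$, $\oo=1$ and $b_j=\eps_j=2^j/16$ for $j=0,1,2$. The printed
formula gives $(c_0,c_1,c_2)=(\frac1{16},0,\frac14)$ and $\wt\oo=2$, although
$\delta/\eps_2=\frac23$. This misprint affects neither the theorem nor the
algorithm.
\end{rem}

For geometrically spaced shifts we obtain the two remaining statements of
\cite[Section~4.2]{CLW16}, namely Corollary~4.3 and Theorem~4.4. In the latter the
hypothesis on the phases has to include $j=0$.

\begin{coro}\label{coro:geom}
Let $\oo\in[-\frac N2,\frac N2)$, $\beta>1$ and $\eps_j=\beta^j\eps_0>0$. Suppose
that $\|\eps_j\oo-b_j\|_\Z<\delta$ for $0\le j\le m$, where
\[
  0<\delta\le\min\Bigl(\frac{1-\eps_0N}{2},\frac1{2\beta+2}\Bigr).
\]
Then $|\wt\oo-\oo|<\delta\beta^{-m}/\eps_0$. For any $p>0$ this bound is less than
$p/2$ once $m\ge\bigl\lfloor\log_\beta\frac{2\delta}{p\eps_0}\bigr\rfloor+1$.
\end{coro}

\begin{proof}
The two upper bounds on $\delta$ are the two hypotheses on the shifts in
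Theorem~\ref{theo:main}, and the second implies $\delta<\frac14$. The condition on
$m$ gives $\beta^m>2\delta/(p\eps_0)$.
\end{proof}

\subsection{Algorithm}\label{subsec:algo}

At each DFT index $h$, the algorithm forms the phases \eqref{eq:b}, runs
\eqref{eq:rec}, and rounds $\wt\oo$ to the nearest element of $h+p\Z$. An isolated
frequency is returned exactly when its estimate satisfies $|\wt\oo-\oo|<p/2$,
apart from ties in the rounding.

\subsubsection{Sample length}

The choice of $p$ in \cite[Section~4.3.1]{CLW16} is made by matching orders of
magnitude. The proof above leads directly to a bound on the probability of failure.

\begin{coro}\label{coro:gauss}
Let $\beta\ge2$, $1\le p\le N$, $\eps_j=\beta^j/(2N)$ and
$m=\lceil\log_\beta(N/p)\rceil$. Under the noise model of
Subsection~\ref{subsec:noise}, an isolated frequency $\oo$ is recovered with
probability at least
\[
  1-(m+2)\exp\Bigl(-\frac{p|a_\oo|^2}{\beta^2\sigma^2}\Bigr).
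\]
\end{coro}

\begin{proof}
By \eqref{eq:tail} and a union bound, with at least this probability the $m+2$
variables $z_0,z_{\eps_0},\dots,z_{\eps_m}$ all have modulus less than $1/\beta$.
Suppose that they do. For $|z|<1$ we have
$|\Arg(1+z)|\le\arcsin|z|\le\frac\pi2|z|$. So the numbers
\[
  u=\frac1{2\pi}\Arg(1+z_0),\qquad u_j=\frac1{2\pi}\Arg(1+z_{\eps_j})
\]
all have modulus less than $1/(4\beta)$. By \eqref{eq:Y} and \eqref{eq:b} we may
assume, after adding integers, that $b_j=\eps_j\oo+u_j-u$. Then
\[
  |b_0|<\frac14+\frac1{2\beta}\le\frac12,\qquad
  |b_j-\beta b_{j-1}|=|u_j-\beta u_{j-1}+(\beta-1)u|<\frac{2\beta}{4\beta}=\frac12.
\]
By Remark~\ref{rem:exact} the formulas \eqref{eq:sol} hold, and so
\[
  |\wt\oo-\oo|=\frac{|u_m-u|}{\eps_m}<\frac{N}{\beta^{m+1}}\le\frac p2.
  \qedhere
\]
\end{proof}

The error $u$ is common to all the phases and partly cancels in their weighted
differences. This is why errors up to $1/(4\beta)$ in $u$ and $u_j$ are allowed,
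where Corollary~\ref{coro:geom} would ask for $1/(4\beta+4)$.

\subsubsection{Runtime}

Let $a_{\min}=\min_{\oo\in\Omega}|a_\oo|$ and $0<\eta<1$. By
Corollary~\ref{coro:gauss} and a union bound, one pass returns all the isolated
frequencies with probability at least $1-\eta$, provided that
\[
  p\ge\frac{\beta^2\sigma^2}{a_{\min}^2}\,\ln\frac{k(m+2)}{\eta}.
\]
The pass consists of $m+2$ fast Fourier transforms of length $p$ and $\bigo(m+1)$
further operations at each index. Fix $\beta$ and let $2\le k\le N/2$. If the noise
is small enough to permit $p=\Theta(k)$, the cost is
$\bigo(k\log(k)\log(N/k))$. To reach an average-case runtime for the complete
algorithm, \cite{CLW16} combines this count with an aliasing test and with the
analysis of repeated passes in \cite{LWC13}. That step is separate from the theorem,
and we do not revisit it.

%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conc}

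We have proved the multiscale estimation theorem of \cite{CLW16} by choosing
representatives for the phases and then solving the recursion. The two hypotheses
on the shifts serve a single purpose: through \eqref{eq:small} they keep the
reduction modulo one from ever acting on those representatives. The same
calculation gives the exact error at each scale and an explicit sample length for
Gaussian noise.

%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{DDGV06}

\bibitem[BG20]{BG20}
F.~Belliardo and V.~Giovannetti, \emph{Achieving Heisenberg scaling with maximally
entangled states: an analytic upper bound for the attainable root-mean-square
error}, Phys. Rev. A \textbf{102} (2020), 042613.

\bibitem[CCW19]{CCW19}
B.~Choi, A.~Christlieb, and Y.~Wang, \emph{Multiscale high-dimensional sparse
Fourier algorithms for noisy data}, arXiv:1907.03692 (2019).

\bibitem[CLW16]{CLW16}
A.~Christlieb, D.~Lawlor, and Y.~Wang, \emph{A multiscale sub-linear time Fourier
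algorithm for noisy data}, Appl. Comput. Harmon. Anal. \textbf{40} (2016),
553--574; arXiv:1304.4517.

\bibitem[DDGV06]{DDGV06}
I.~Daubechies, R.~DeVore, C.~S. G\"unt\"urk, and V.~Vaishampayan, \emph{A/D
conversion with imperfect quantizers}, IEEE Trans. Inform. Theory \textbf{52}
(2006), 874--885.

\bibitem[GGI$^+$02]{GGI+02}
A.~Gilbert, S.~Guha, P.~Indyk, S.~Muthukrishnan, and M.~Strauss,
\emph{Near-optimal sparse Fourier representations via sampling}, Proc. STOC, 2002.

\bibitem[HBB$^+$09]{HBB+09}
B.~L. Higgins et al., \emph{Demonstrating Heisenberg-limited unambiguous phase
estimation without adaptive measurements}, New J. Phys. \textbf{11} (2009), 073023.

\bibitem[HIKP12]{HIKP12}
H.~Hassanieh, P.~Indyk, D.~Katabi, and E.~Price, \emph{Nearly optimal sparse
Fourier transform}, Proc. STOC, 2012; arXiv:1201.2501.

\bibitem[Ito82]{Ito82}
K.~Itoh, \emph{Analysis of the phase unwrapping algorithm}, Appl. Opt. \textbf{21}
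(1982), 2470.

\bibitem[Iwe10]{Iwe10}
M.~A. Iwen, \emph{Combinatorial sublinear-time Fourier algorithms}, Found. Comput.
Math. \textbf{10} (2010), 303--338.

\bibitem[Kit95]{Kit95}
A.~Yu. Kitaev, \emph{Quantum measurements and the Abelian stabilizer problem},
arXiv:quant-ph/9511026 (1995).

\bibitem[KLY15]{KLY15}
S.~Kimmel, G.~H. Low, and T.~J. Yoder, \emph{Robust calibration of a universal
single-qubit gate set via robust phase estimation}, Phys. Rev. A \textbf{92}
(2015), 062315.

\bibitem[LWC13]{LWC13}
D.~Lawlor, Y.~Wang, and A.~Christlieb, \emph{Adaptive sub-linear time Fourier
algorithms}, Adv. Adapt. Data Anal. \textbf{5} (2013); arXiv:1207.6368.

\bibitem[NLY23]{NLY23}
H.~Ni, H.~Li, and L.~Ying, \emph{On low-depth algorithms for quantum phase
estimation}, Quantum \textbf{7} (2023); arXiv:2302.02454.

\bibitem[OTH$^+$18]{OTH+18}
O.~Ordentlich, G.~Tabak, P.~K. Hanumolu, A.~C. Singer, and G.~W. Wornell, \emph{A
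modulo-based architecture for analog-to-digital conversion}, arXiv:1806.08968
(2018).

\bibitem[RKR$^+$20]{RKR+20}
A.~E. Russo, W.~M. Kirby, K.~M. Rudinger, A.~D. Baczewski, and S.~Kimmel,
\emph{Consistency testing for robust phase estimation}, arXiv:2011.13442 (2020).

\bibitem[YCF$^+$19]{YCF+19}
W.~Yin, Q.~Chen, S.~Feng, T.~Tao, L.~Huang, M.~Trusiak, A.~Asundi, and C.~Zuo,
\emph{Temporal phase unwrapping using deep learning}, arXiv:1903.09836 (2019).

\bibitem[ZHZ$^+$16]{ZHZ+16}
C.~Zuo, L.~Huang, M.~Zhang, Q.~Chen, and A.~Asundi, \emph{Temporal phase unwrapping
algorithms for fringe projection profilometry: a comparative review}, Opt. Lasers
Eng. \textbf{85} (2016), 84--103.

\end{thebibliography}

\end{document}
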